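# An Exponential Gap between the PRP and Residual Directions in Projection Methods with Optimal Steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of initial steplengths can improve the PRP projection method of Sun and Liu on unconstrained linear equations with a nonsingular normal matrix whose eigenvalues satisfy $|\arg\lambda|\le\pi/4$. The answer is discontinuous in the restart parameter $r$. For $r=1$ the direction is the negative residual. For every relax factor $\gamma\in(0,2)$, there are then problems of dimension $n$ on which all steplength rules need $e^{\Omega(n)}\ln(1/\varepsilon)$ iterations to reach relative residual $\varepsilon$. For every $r<1$, suitable steplengths need only $O(n+\ln(1/\varepsilon))$ iterations, whatever the condition number, and this order is optimal for $\gamma\le1$. These steplengths and their bounds depend on the problem, and arithmetic is exact. A linear rate independent of the condition number follows for nonlinear monotone equations with such a Jacobian at an interior solution.

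## 1. Introduction

Given a continuous monotone mapping $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C$, we seek a point with
$$F(x)=0,\qquad x\in C. \tag{1}$$
Sun and Liu [1] solve (1) by inserting the three-term Polak–Ribière–Polyak (PRP) direction of [2] into the hyperplane projection scheme of [3]. Under a local error bound with constant $c$ and a Lipschitz condition with constant $L$, they prove linear convergence. Their contraction factor tends to $1$ as $\kappa=L/c$ grows. The initial steplengths are free in their method, and they leave open how to choose the restart parameter $r$ and the relax factor $\gamma$.

The simplest competitors are the spectral gradient projection methods [4, 5], which search along a multiple of $-F(x_k)$. The experiments in [1, 6] favor PRP directions. However, linear convergence has been proved for both kinds of direction [1, 7, 8], and these upper bounds do not separate them. We know of no earlier proof that a conjugate gradient term in this scheme achieves something that no tuning of the residual direction can.

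Acceleration through steplengths is classical for Richardson's iteration [9], where each step places a real zero of the error polynomial. Recently, Wu, Zheng, Cai and Luo [10] found the best exponent for prescribed single-stepsize schedules in the extragradient method on biaffine games. Their lower bound averages the logarithm of the error polynomial against a power law, and we borrow this idea. Chen, Epperly, Mahoney, Meyer and Urschel [11] showed that normal systems with spectrum in $|\arg z|\le\psi$ have transpose-free complexity of order $\kappa^{\pi/(2\pi-2\psi)}\ln(1/\varepsilon)$. That lower bound needs large dimension and applies to all directions alike.

In this paper we separate the two directions exponentially.

* With the residual direction, an explicit normal matrix of order $O(\ln\kappa)$ forces $\Omega(\kappa^{3/5}\ln(1/\varepsilon))$ iterations. This holds for every $\gamma\in(0,2)$ and every line search, even if the steplengths are chosen with full knowledge of the problem (Theorem 5).
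* With $r<1$, problem-dependent steplengths need $O(n+\ln(1/\varepsilon))$ iterations on every nonsingular normal system with spectrum in $|\arg z|\le\pi/4$ (Theorem 11). On the matrix above this is $O(\ln(\kappa/\varepsilon))$.
* On that matrix, for any $a'>0$, a periodic sequence independent of the starting point halves the error every $O(\kappa^{a'})$ iterations when $r<1$ (Theorem 14).

These three statements concern $C=\mathbb R^n$. The mechanism is that the PRP formula acts as a *delayed* residual when the residual changes slowly. The delay lets three consecutive steps place a zero of the error polynomial where the residual direction cannot.

Section 2 recalls the method and proves the lower bound. Section 3 proves the upper bound, with extensions to nonnormal matrices and nonlinear equations. Section 4 treats sharpness and periodic steplengths, and Section 5 concludes.

## 2. Algorithm and Lower Bound

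We assume that (1) has a solution and write $g_k=F(x_k)$. The letter $K$ denotes positive constants, which may change from line to line. They never depend on the dimension, on $\kappa$ or on $\varepsilon$.

**Algorithm 1** ([1]).

*Step 0.* Take $x_0\in C$, $0<\rho<1$, $0<r\le1$, $0<\sigma<r^2$ and $0<\gamma<2$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Put $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\beta_k^{\rm PRP}d_{k-1}-\theta_k(g_k-g_{k-1}),\quad
\beta_k^{\rm PRP}=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2},\quad
\theta_k=\frac{\langle g_k,d_{k-1}\rangle}{\|g_{k-1}\|^2}. \tag{2}$$
Restart with $d_k=-g_k$ whenever $\|d_k\|>\|g_k\|/r$.

*Step 3.* Select an initial steplength $\beta_k>0$. Let $\alpha_k$ be the first of $\beta_k,\beta_k\rho,\beta_k\rho^2,\dots$ for which $y_k=x_k+\alpha_kd_k$ satisfies
$$-\langle F(y_k),d_k\rangle\ge\sigma\|d_k\|^2. \tag{3}$$

*Step 4.* Put
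$$x_{k+1}=P_C[x_k-\gamma\xi_kF(y_k)],\qquad \xi_k=\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}. \tag{4}$$
Increase $k$ and return to Step 1.

**Remark 2.** We leave $\beta_0$ free, like the other $\beta_k$. The direction satisfies $\langle g_k,d_k\rangle=-\|g_k\|^2$ and $\|g_k\|\le\|d_k\|\le\|g_k\|/r$. Only $\sigma<r$ is required in [1], but inequalities (13), (23) and (24) there should contain $r^2$ in place of $r$. With $\sigma<r^2$, the proofs of [1, Lemmas 5 and 6, Theorem 7] apply. Thus the line search is finite, and
$$\|x_{k+1}-x^*\|\le\|x_k-x^*\| \tag{5}$$
for every solution $x^*$. The iterates converge to a solution if all $\beta_k$ lie in an interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$.

**Remark 3.** For $r=1$, these relations force $d_k=-g_k$. If also $C=\mathbb R^n$, Algorithm 1 is an instance of
$$y_k=x_k-\alpha_kg_k,\quad x_{k+1}=x_k-\gamma_k\xi_kF(y_k),\qquad \alpha_k>0,\quad \xi_k>0,\quad 0<\gamma_k\le\gamma, \tag{6}$$
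with $\xi_k$ as in (4). So are the methods of [4, 5]. For $F(x)=Ax$, (6) becomes
$$g_{k+1}=q_{\tau_k}(\alpha_kA)g_k,\qquad q_\tau(z)=1-\tau z+\tau z^2,\qquad \tau_k=\gamma_k\frac{\langle F(y_k),g_k\rangle}{\|F(y_k)\|^2}>0. \tag{7}$$

**Lemma 4.** *Let $0\le\psi<\varphi<\pi/2$ and $0<a<\pi/(2\pi-2\varphi)$. There are $b>1$ and $K$ such that, with $w_0=(1-b^{-a})^{-1}$ and $w_j=b^{aj}$ for $j\ge1$,*
$$\sum_{j=0}^m w_j\ln|q_\tau(\alpha b^{-j}e^{i\psi})|\ge-K \tag{8}$$
*for all $m\ge1$, $\alpha>0$ and $0<\tau\le4\cos^2\varphi$.*

*Proof.* Write $\tau=4\cos^2\chi$ with $\chi\in[\varphi,\pi/2)$, and put $u=\alpha\sqrt\tau$. The logarithm in (8) equals $f(ub^{-j})$, where
$$f(x)=\ln|1-xe^{i(\chi+\psi)}|+\ln|1-xe^{i(\chi-\psi)}|.$$
We need three properties of $f$.

First, $|1-\zeta|\ge\sin(\varphi-\psi)\max\{1,|\zeta|\}$ whenever $|\arg\zeta|\ge\varphi-\psi$. Hence
$$f(0)=0,\qquad |xf'(x)|\le K\min\{x,1\}. \tag{9}$$

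Second,
$$\frac{e^{2f(x)}-1}{x^2}=x^2+2\cos2\psi+4\cos^2\chi-4\cos\chi\cos\psi\,(x+1/x).$$
The derivative of the right side is positive for $x\le1$, and is at least $2x+4x^{-2}-4>0$ for $x>1$. So $f$ changes sign at most once, from negative to positive.

Third, we use the classical integral
$$\int_0^\infty\ln(1+wx)\,x^{-1-a}dx=\frac{\pi w^a}{a\sin\pi a},\qquad 0<a<1,\quad w\notin(-\infty,0].$$
Taking real parts gives
$$\int_0^\infty f(x)x^{-1-a}dx=\frac{2\pi\cos(a\psi)\cos(a(\pi-\chi))}{a\sin\pi a}. \tag{10}$$
Since $a(\pi-\varphi)<\pi/2$, this has a positive lower bound independent of $\chi$.

By (9), the function $s\mapsto f(e^s)e^{-as}$ has total variation at most $K$ on $\mathbb R$. Its Riemann sums with mesh $\ln b$ and any offset therefore differ from (10) by at most $K\ln b$. Fix $b$ so close to $1$ that
$$\sum_{j\in\mathbb Z}b^{aj}f(ub^{-j})\ge0\quad\text{for all } u \text{ and } \chi.$$
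By the sign pattern of $f$, either all terms with $j>m$ are nonpositive or all terms with $j\le m$ are nonnegative. In both cases the sum over $j\le m$ is nonnegative.

For $j<0$, (9) gives $f(ub^{-j})\le f(u)+K|j|$. Substituting this bound and using $\sum_{j<0}|j|b^{aj}<\infty$ proves (8). ∎

Identify $\mathbb R^n$, $n=2m+2$, with $\mathbb C^{m+1}$, and define
$$A_m=e^{i\psi}\operatorname{diag}(1,b^{-1},\dots,b^{-m}). \tag{11}$$
As a real matrix, $A_m$ is normal and strongly monotone. The mapping $F(x)=A_mx$ satisfies Assumption 8 of [1] globally, with $L=1$ and $c=b^{-m}$. Thus $\kappa=b^m=b^{n/2-1}$.

**Theorem 5.** *Let $0<\gamma<2$, and consider either of the following cases.*

*(a) $\psi=\pi/6$ and $\bar\tau=3\gamma/2$.*

*(b) $\psi=0$, $\bar\tau=\gamma/\sigma<4$, and every step satisfies (3) with $d_k=-g_k$.*

*Put $\varphi=\arccos(\sqrt{\bar\tau}/2)$, and let $0<a<\pi/(2\pi-2\varphi)$. The value $a=3/5$ is always allowed in (a), and $a=1/2$ in (b). There are $b>1$ and $K$ such that, for every $m\ge1$, the mapping $F(x)=A_mx$ has a starting point $x_0\ne0$ from which every run of (6) satisfies*
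$$\|F(x_k)\|\ge\exp(-Kk\kappa^{-a})\,\|F(x_0)\|\qquad(k\ge0). \tag{12}$$

*Proof.* We first show that $\tau_k\le\bar\tau$. In case (a), every $z=te^{i\pi/6}$ satisfies
$$\tfrac32|1-z|^2-\operatorname{Re}(1-z)=\tfrac12(1-\sqrt3\,t)^2\ge0.$$
Since $F(y_k)=(I-\alpha_kA_m)g_k$, summing over the coordinates gives $\langle F(y_k),g_k\rangle\le\frac32\|F(y_k)\|^2$. In case (b), (3) gives
$$\langle F(y_k),g_k\rangle^2\le\|F(y_k)\|^2\|g_k\|^2\le\sigma^{-1}\|F(y_k)\|^2\langle F(y_k),g_k\rangle.$$
So $\tau_k\le\bar\tau$ in both cases.

Moreover $\bar\tau<4\cos^2\psi$, so $\varphi>\psi$ and Lemma 4 applies. Let $W=\sum_{j=0}^mw_j\ge\kappa^a$. Choose $x_0$ so that the $j$th coordinate of $g_0$ has squared modulus $w_j/W$. Then $\|g_0\|=1$. By (7), Jensen's inequality and (8),
$$\ln\|g_k\|\ge\sum_{l<k}\sum_{j=0}^m\frac{w_j}{W}\ln|q_{\tau_l}(\alpha_lb^{-j}e^{i\psi})|\ge-\frac{Kk}{W}.$$
This proves (12). ∎

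## 3. Convergence Rate with the PRP Direction

Throughout this section $r<1$, and $\psi\in[0,\pi/2)$ satisfies
$$\gamma<4\cos^2\psi. \tag{13}$$
The choice $\psi=\pi/4$ is allowed for every $\gamma\in(0,2)$.

**Assumption 6.** The real $n\times n$ matrix $A$ satisfies $z^*Az\ne0$ and $|\arg z^*Az|\le\psi$ for all nonzero $z\in\mathbb C^n$.

For a normal matrix, this says that the eigenvalues are nonzero and lie in the sector $|\arg\lambda|\le\psi$. In general it gives $A=H^{1/2}(I+S)H^{1/2}$, where $H$ is the positive definite symmetric part of $A$, and $S$ is skew with $\|S\|\le\tan\psi$. Consequently,
$$\|Ag\|^2\le\frac{\|A\|\langle Ag,g\rangle}{\cos^2\psi},\qquad \|A\|\le\frac{\|H\|}{\cos\psi}\le\frac{\operatorname{tr}A}{\cos\psi}. \tag{14}$$
The assumption passes to $A^\top$ and to restrictions of $A$ to invariant subspaces. Put $\nu=1$ if $A$ is normal, and $\nu=n/\cos\psi$ otherwise. The norm of each such restriction is then at most $\nu$ times its spectral radius.

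We build the steplengths from short pieces. A *burst* for $A$ starts at a point $x\ne0$ with direction $-Ax$. It performs one or three iterations of (2) and (4) for $F(x)=Ax$ and $C=\mathbb R^n$, using prescribed positive steplengths and no restart or backtracking. It is *regular* if each of its iterations satisfies
$$g\ne0,\qquad \|d\|<\|g\|/r,\qquad -\langle F(y),d\rangle>\sigma\|d\|^2.$$
A *regular chain* is a finite succession of regular bursts, each starting where the previous one ends. Algorithm 1 can follow such a chain, because a very short step almost erases its memory.

**Lemma 7.** *Let $A$ satisfy Assumption 6, and let a regular chain lead from a unit vector $u$ to $v$. For every $\epsilon>0$ there is $\delta_0>0$ with the following property.*

*Let $s>0$. Suppose that every $x$ with $\|x-x^*\|\le s/\delta_0$ lies in $C$ and satisfies*
$$\|F(x)-A(x-x^*)\|\le\delta_0\|x-x^*\|.$$
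*Suppose that Algorithm 1, after any history, has $\|x_k-x^*-su\|\le\delta_0s$. Give it the steplengths of the chain, with an extra steplength $\delta\in(0,\delta_0]$ before each burst. Then it arrives within distance $\epsilon s$ of $x^*+sv$.*

*Proof.* Replacing $F$ by $F(x^*+s\,\cdot)/s$ and $C$ by $(C-x^*)/s$, we may assume that $x^*=0$ and $s=1$. Consider any sequence of admissible data with $\delta_0\to0$. Then $F\to A$ uniformly on bounded sets, $C$ eventually contains any given bounded set, and $x_k\to u$.

For the extra step, (4) and (2) give
$$\|x_{k+1}-x_k\|\le\frac{\gamma\delta\|g_k\|}{r},\qquad
\|d_{k+1}+g_{k+1}\|\le\frac{2\|g_{k+1}\|\,\|g_{k+1}-g_k\|}{r\|g_k\|},$$
whether or not a restart occurs. Hence $x_{k+1}\to u$ and $d_{k+1}\to-Au$.

The formulas of the first burst are continuous, and its tests hold strictly. So eventually the algorithm performs these iterations without restart or backtracking, and its iterates tend to those of the burst. Induction on the number of bursts finishes the proof. ∎

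The first kind of burst reduces the residual when $\|Ag\|$ is not small.

**Lemma 8.** *There are $t_*,c_*>0$, depending only on $\gamma,\sigma,\psi$, with the following property. Under Assumption 6, the one-step burst with steplength $t_*/\|A\|$ is regular, and it changes the residual $g$ into $g^+$ with*
$$\|g^+\|^2\le\|g\|^2-c_*\|Ag\|^2/\|A\|^2.$$

*Proof.* Put $Z=t_*A/\|A\|$, so that $F(y)=g-Zg$. For small $t_*$ the burst is regular, and $\gamma/2\le\tau\le2\gamma$ in (7). Moreover,
$$\|g^+\|^2=\|g\|^2-2\tau\langle Zg,g\rangle+2\tau\langle Zg,Z^\top g\rangle+\tau^2\|(I-Z)Zg\|^2.$$
By (14), both $\|Zg\|^2$ and $\|Z^\top g\|^2$ are at most $t_*\langle Zg,g\rangle/\cos^2\psi$. For small $t_*$, the last two terms therefore sum to at most $\tau\langle Zg,g\rangle$. One more use of (14) gives the claim with $c_*=\frac12\gamma t_*\cos^2\psi$. ∎

The second kind of burst uses the PRP term. For $t=(t_1,\dots,t_\ell)$, define
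$$p_{-1}=p_0=1,\qquad p_j(z)=(1-\gamma t_jz)p_{j-1}(z)+\gamma t_j^2z^2p_{j-2}(z),\qquad P_t=p_\ell. \tag{15}$$
The delay appears in the last term, where the residual direction would give $p_{j-1}$ in place of $p_{j-2}$.

**Lemma 9.** *Fix $T>0$ and $\ell\in\{1,3\}$. There are $\eta_0$ and $K$, depending only on $T,\gamma,\sigma,r$, with the following property. Let $\Lambda>0$, $Z=A/\Lambda$, $g=Ax\ne0$ and $0<\eta\le\eta_0$, and suppose that*
$$\|Z^jg\|\le\eta\|g\|\qquad(1\le j\le2\ell). \tag{16}$$
*For every $t\in(0,T]^\ell$, the burst from $x$ with steplengths $t/\Lambda$ is regular and ends at $\tilde P_t(Z)x$. Here $\tilde P_t$ is a real polynomial of degree at most $2\ell$ with $\tilde P_t(0)=1$. Its coefficients are continuous in $t$ and lie within $K\eta$ of those of $P_t$. The final residual lies within $K\eta\|g\|$ of $g$.*

*Proof.* For polynomials, $O(\eta)$ refers to the coefficients. We show by induction that after $j$ iterations the point is $\tilde p_j(Z)x$ and the direction is $-D_j(Z)g$, where both polynomials have degree at most $2j$ and
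$$\tilde p_j(0)=1,\qquad \tilde p_j=p_j+O(\eta),\qquad D_j=p_{j-1}+O(\eta).$$
For $j=0$, take $\tilde p_0=D_0=1$.

By (16), a polynomial $Q$ of degree at most $2\ell$ with bounded coefficients satisfies $Q(Z)g=Q(0)g+O(\eta\|g\|)$. Hence, in iteration $j$, the residual, the negative of the direction, and
$$F(y)=(\tilde p_{j-1}-t_jzD_{j-1})(Z)g$$
all equal $g+O(\eta\|g\|)$. Since $r<1$ and $\sigma<1$, the regularity conditions hold for small $\eta$.

Also $\gamma\xi=\tau t_j/\Lambda$, where $\tau=-\gamma\langle F(y),d\rangle/\|F(y)\|^2=\gamma+O(\eta)$. Thus
$$\tilde p_j=\tilde p_{j-1}-\tau t_jz(\tilde p_{j-1}-t_jzD_{j-1})=p_j+O(\eta).$$
The new residual is again $g+O(\eta\|g\|)$. So $\beta^{\rm PRP}=O(\eta)$ and $\theta=-1+O(\eta)$ in (2), and
$$D_j=\tilde p_j+\beta^{\rm PRP}D_{j-1}+\theta(\tilde p_j-\tilde p_{j-1})=p_{j-1}+O(\eta).$$
No denominator vanishes, so all coefficients are continuous in $t$. ∎

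The next lemma places an exact zero in spite of the perturbation.

**Lemma 10.** *There are a compact set $\mathcal T\subset(0,\infty)^3$ and $\eta_1>0$, depending only on $\gamma,\psi$, with the following property. Let $\tilde P_t$, $t\in\mathcal T$, be a continuous family of real polynomials of degree at most $6$, with coefficients within $\eta_1$ of those of $P_t$. Then, for every $|\vartheta|\le\psi$, some $t\in\mathcal T$ satisfies $\tilde P_t(e^{i\vartheta})=0$.*

*Proof.* For $t\in(0,\infty)^3$, the polynomial $P_t$ has degree $4$ and leading coefficient $\gamma^2t_1^2t_3(\gamma t_2+t_3)>0$. Also $P_{st}(z)=P_t(sz)$. Put $R_t(\zeta)=\zeta^4P_t(1/\zeta)$, which is monic, and $R(\zeta)=\zeta^2-\gamma\zeta+\gamma$. By (13), the zeros of $R$ lie outside the closed sector $\Sigma=\{|\arg z|\le\psi\}$.

We choose two triples. Since $R_{(1,0,1)}=R^2$, the triple $t^0=(1,h,1)$ with small $h>0$ gives a polynomial $P_{t^0}$ with no zero in $\Sigma$. Next,
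$$R_{(1,h,0)}(\zeta)=\zeta\,[(\zeta-\gamma h)R(\zeta)+\gamma h^2\zeta].$$
For small $h$, the cubic factor has a conjugate pair of zeros outside $\Sigma$. Its third zero is positive, because the product of the three is $\gamma^2h$. Take $t^1=(1,h,h')$ with $h'>0$ sufficiently small. Then $R_{t^1}$ has a conjugate pair outside $\Sigma$ and two distinct real zeros. One of these is positive by continuity, and the other because the product of all four is positive. So $P_{t^1}$ has exactly two zeros in $\Sigma$, and they are positive and simple.

Let $t(u)=(1-u)t^0+ut^1$ for $0\le u\le1$. Choose $s_1>1$ so that all zeros of all $P_{t(u)}$ have modulus in $(1/s_1,s_1)$. Put
$$\mathcal R=[0,1]\times[1/s_1,s_1],\qquad \mathcal T=\{s\,t(u):(u,s)\in\mathcal R\}.$$
By conjugation we may assume that $0\le\vartheta\le\psi$. For a real polynomial $Q$, define
$$G_\vartheta(Q)=\Big(\operatorname{Re}Q(e^{i\vartheta}),\ \frac{\operatorname{Im}Q(e^{i\vartheta})}{\sin\vartheta}\Big)\quad(\vartheta>0),\qquad G_0(Q)=(Q(1),Q'(1)).$$
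This is linear in $Q$ and continuous in $\vartheta$. For $\vartheta>0$, the planar field $(u,s)\mapsto G_\vartheta(P_{st(u)})$ vanishes only where $se^{i\vartheta}$ is a zero of $P_{t(u)}$. For $\vartheta=0$, it vanishes only where $s$ is a multiple zero. By construction neither happens on $\partial\mathcal R$. The winding number of the field along $\partial\mathcal R$ is therefore independent of $\vartheta$.

We compute it at $\vartheta=0$, where the field is $(P_{t(u)}(s),\,sP_{t(u)}'(s))$. Its first component is positive on the three sides $u=0$, $s=1/s_1$ and $s=s_1$. On the side $u=1$, the first component changes sign exactly twice. The second component is negative at the first change and positive at the second. Hence the winding number is $\pm1$.

By compactness, the field is bounded away from zero on $\partial\mathcal R$, uniformly in $\vartheta$. For small $\eta_1$, the field $G_\vartheta(\tilde P_{st(u)})$ thus has the same winding number, and so it vanishes somewhere in $\mathcal R$. ∎

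**Theorem 11.** *Let $r<1$, let (13) and Assumption 6 hold, and let $F(x)=A(x-x^*)$ and $C=\mathbb R^n$. For every $x_0$ and $\varepsilon\in(0,1)$, there are positive initial steplengths for which Algorithm 1 reaches $\|F(x_N)\|\le\varepsilon\|F(x_0)\|$ with*
$$N\le K_0\,\nu^{12}\,(n+\ln(1/\varepsilon)). \tag{17}$$
*The constant $K_0$ depends only on $\gamma,\sigma,r,\psi$. In particular, $N=O(n+\ln(1/\varepsilon))$ for normal $A$.*

*Proof.* We may assume that $x^*=0$ and $\|x_0\|=1$. Choose $T$ with $\mathcal T\subset(0,T]^3$. Fix $\eta\le\eta_0$ so small that the quantity $K\eta$ in Lemma 9 is at most $\min\{1,\eta_1\}$.

We construct a regular chain. At the current point $x\ne0$, let $g=Ax$, and let $V$ be the smallest $A$-invariant subspace containing $x$. Let $B=A|_V$, and let $\Lambda e^{i\vartheta}$ be an eigenvalue of $B$ of largest modulus $\Lambda$. Then $|\vartheta|\le\psi$ and $\|B\|\le\nu\Lambda$. No burst leaves $V$.

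*Case 1: $\|Bg\|>\eta\nu^{-6}\|B\|\,\|g\|$.* Apply Lemma 8 to $B$. The squared residual is multiplied by at most $1-c_*\eta^2\nu^{-12}$.

*Case 2: $\|Bg\|\le\eta\nu^{-6}\|B\|\,\|g\|$.* Then (16) holds with $\ell=3$. Lemmas 9 and 10 give a regular burst with $\tilde P_t(e^{i\vartheta})=0$. Its endpoint lies in $\tilde P_t(B/\Lambda)V$, which is a proper invariant subspace of $V$. The norm of the residual at most doubles.

Case 2 lowers $\dim V$, so it occurs at most $n$ times. Stop as soon as $\|g\|\le\frac\varepsilon2\|g_0\|$. By then Case 1 has occurred at most
$$1+\frac{2\nu^{12}}{c_*\eta^2}\big(n\ln2+\ln(2/\varepsilon)\big)$$
times. Lemma 7 turns the chain into a run of Algorithm 1 with at most four iterations per burst and final residual at most $\varepsilon\|g_0\|$. ∎

We now return to the nonlinear problem (1).

**Theorem 12.** *Let $r<1$, and let (13) hold. Suppose that $F$ is continuous and monotone, that $x^*$ is a solution in the interior of $C$, and that $A=F'(x^*)$ exists and satisfies Assumption 6. There is a finite set of positive numbers, depending on the problem, with the following property. For every $x_0\in C$, the $\beta_k$ can be chosen from this set so that Algorithm 1 either terminates or satisfies*
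$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\big(-1/(3K_0\nu^{12})\big). \tag{18}$$
*For normal $A$, this factor depends on neither the dimension nor the condition number.*

*Proof.* The zero set of $F$ is convex and $x^*$ is isolated in it, so $x^*$ is the only solution. By Remark 2, the choice $\beta_k=1$ brings the iterates into any given ball around $x^*$. By (5), they stay there.

Put $\kappa=\|A\|\,\|A^{-1}\|$, $M=n+\ln(2\kappa)$ and $\varepsilon=e^{-2M}$. For each unit vector $u$, the proof of Theorem 11 gives a regular chain from $u$ to a point of norm at most $\kappa\varepsilon\le e^{-M}/2$. Following this chain takes at most $3K_0\nu^{12}M$ iterations.

Apply Lemma 7 with $\epsilon=e^{-M}/2$ to obtain $\delta_0(u)$. Finitely many of the open balls with centers $u$ and radii $\delta_0(u)$ cover the unit sphere. For these finitely many chains, the hypotheses of Lemma 7 on $F$ and $C$ hold for all small $s$, by differentiability and interiority.

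Hence, whenever $s=\|x_k-x^*\|$ is small enough, one of finitely many lists of steplengths multiplies the error by at most $e^{-M}$. Repeating this and using (5) gives (18). ∎

For comparison, let $r=1$. Since $\|x_k\|\ge\|A_mx_k\|$, Theorem 5(a) gives a problem of this class on which every choice of steplengths has
$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-K\kappa^{-3/5}.$$

## 4. Examples

We first show that the bound for normal matrices is sharp.

**Proposition 13.** *For every $r$ and $n$, there is a symmetric positive definite problem on which Algorithm 1 needs more than $n/4$ iterations to halve the residual, whatever the steplengths. If $\gamma(1-\sigma)<1$, there is also one that needs $\Omega(\ln(1/\varepsilon))$ iterations. In that case, which includes all $\gamma\le1$, the order $n+\ln(1/\varepsilon)$ in Theorem 11 is optimal for $\varepsilon\le1/2$.*

*Proof.* Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_j=(4n)^{2j}$, and $g_0=(1,\dots,1)^\top$. By (2) and (4), $g_k=p(A)g_0$ for a polynomial with $p(0)=1$ and $\deg p\le2k$.

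A zero $z$ of $p$ satisfies $1/(4n)<|z|/\lambda_j<4n$ for at most one $j$. For every other $j$ we have $|1-\lambda_j/z|\ge1-1/(4n)$. If $k\le n/4$, at least $n/2$ indices therefore have
$$|p(\lambda_j)|^2\ge(1-1/(4n))^n\ge3/4.$$
So $\|g_k\|^2\ge\frac38\|g_0\|^2$.

For the second claim take $A=I$. Then $d_k=-g_k$, the line search gives $\alpha_k\le1-\sigma$, and $g_{k+1}=(1-\gamma\alpha_k)g_k$. Hence $\|g_k\|\ge(1-\gamma(1-\sigma))^k\|g_0\|$. ∎

The steplengths in Theorem 11 depend on the starting point. On the matrices of Theorem 5, most of the gap remains without this dependence.

**Theorem 14.** *Let $r<1$, let (13) hold, and fix $b>1$ and $a'>0$. For $m\ge1$, let $F(x)=A_mx$ and $C=\mathbb R^n$. There is a list of at most $K\kappa^{a'}$ positive initial steplengths whose periodic use in Algorithm 1 at least halves $\|x_k\|$ in every period, from every starting point.*

*Proof.* Put $\omega=e^{i\psi}$. Lemma 10, applied to the unperturbed family, gives $t$ with $P_t(\omega)=0$. For small $t'>0$, there is $c'>0$ with $|q_\gamma(t's\omega)|\le e^{-c's}$ for $0\le s\le1$. So for a large integer $\ell$, the polynomial $Q(z)=P_t(z)q_\gamma(t'z)^\ell$ satisfies
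$$Q(\omega)=0,\qquad |Q(s\omega)|\le e^{-2s}\quad(0\le s\le1).$$

A *sweep at level $j$* consists of the burst with steplengths $b^jt$, followed by $\ell$ one-step bursts with steplength $b^jt'$. Put $D=6+2\ell$ and $Z=b^jA_m$. Suppose that at the start of the sweep
$$\|Z^pg\|\le\eta\|g\|\qquad(1\le p\le D). \tag{19}$$
For small $\eta$, Lemma 9 applies to each burst in turn, with $\eta$ replaced by a constant multiple. So the bursts are regular, and the sweep multiplies the point by $\tilde Q(Z)$, where $\deg\tilde Q\le D$, $\tilde Q(0)=1$ and $\tilde Q=Q+O(\eta)$. Hence, with $K_1$ independent of small $\eta$,
$$\ln|\tilde Q(s\omega)|\le\begin{cases}-s,&0\le s\le1,\\ \ln(K_1\eta),&s=1,\\ K_1+D\ln s,&s>1.\end{cases} \tag{20}$$
Fix $\eta<1$ so small that, in addition,
$$\ln(K_1\eta)+2\sum_{p\ge1}b^{-a'p}(K_1+Dp\ln b)\le-1. \tag{21}$$

Choose an integer $J$ with $b^{-J}\le\eta/2$, and put $M=b^J\ln(8\kappa^{D+1}/\eta)$. For $j=-J,\dots,m$, in this order, perform $M_j=\lceil Mb^{a'(m-j)}\rceil$ sweeps at level $j$. The total number of sweeps is at most $K\kappa^{a'}\ln(2\kappa)$.

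Start from a unit vector. We claim that (19) holds at each sweep, as long as this sweep and all earlier ones start at points of norm at least $1/4$. At level $-J$ this follows from $\|Z\|\le\eta$. At a level $j>-J$, assume it for all earlier sweeps, and consider the coordinate with eigenvalue $b^{-l}\omega$.

* If $l\ge j+J$, then $Z$ multiplies the modulus of this coordinate by at most $\eta/2$.
* If $j\le l<j+J$, then by (20) no earlier sweep has enlarged it. Level $j-1$ has multiplied its modulus by at most $\exp(-Mb^{-J})$.
* If $l<j$, then the levels below $l$ have not enlarged it. Since $M_{l+p}\le2M_lb^{-a'p}$, (20) and (21) show that level $l$ and the later sweeps together have multiplied its modulus by at most $e^{-M_l}\le e^{-M}$.

Since $\|Z\|\le\kappa$ and $\|g\|\ge1/(4\kappa)$, it follows that
$$\|Z^pg\|\le\tfrac\eta2\|g\|+\kappa^D\exp(-Mb^{-J})\le\eta\|g\|.$$
This proves the claim.

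If all sweeps are completed in this way, the estimate in the third case applies to every coordinate, and the final norm is at most $e^{-M}<1/4$. So, from each unit vector, some initial part of the list is a regular chain ending at norm less than $1/4$.

Apply Lemma 7 with $\epsilon=1/4$. By compactness of the unit sphere, one value of $\delta$ serves for all starting points and histories. With $\delta$ inserted before each burst, Algorithm 1 halves the norm at some time during the list, and (5) preserves this until the list ends. Running the argument with $a'/2$ in place of $a'$ absorbs the logarithm. ∎

## 5. Conclusions

On unconstrained normal systems with spectrum in $|\arg z|\le\pi/4$, the linear rate of the Sun–Liu method can be made independent of the condition number, through the initial steplengths alone, exactly when $r<1$. This holds for every relax factor in $(0,2)$. For $r=1$, and for the spectral gradient projection methods, the worst-case iteration count is at least exponential in the dimension under any tuning.

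The upper bounds describe what the method can attain in exact arithmetic. They use knowledge of the spectrum and a possibly very small $\beta_{\min}$. They do not cover the spectral steplength tested in [1], or solutions on the boundary of $C$. It remains open whether an inexpensive adaptive rule can realize the gain.
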